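# Center-by-Center Training of RBF Networks Can Cycle

Claude

*Autonomous unpublished manuscript*

**Abstract.** A radial basis function network can be trained by alternating a least-squares fit of the output weights with minimizations over the individual centers. Buzzi, Grippo, and Sciandrone (2001) proved that all limit points of such a scheme are stationary when proposed moves of the centers must pass a sufficient-decrease test. We show that the test cannot be dropped. For Gaussian, multiquadric, and inverse multiquadric units, any number $M\ge3$ of centers, and any input dimension $n\ge M^2+5$, we construct a training set on which exact block minimization of the regularized error has no stationary limit point. This occurs for an open set of initial centers, although every subproblem has a unique solution. It cannot occur for $M\le2$. In the setting of the construction, if the coefficient of the test decays like $k^{-q}$, a stationary limit point is guaranteed exactly when $q\le1$.

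## 1 Introduction

A radial basis function (RBF) network with centers $c_1,\dots,c_M\in\mathbb R^n$ and weights $w_1,\dots,w_M$ computes

$$y(x;w,c)=\sum_{i=1}^M w_i\,\phi(\|x-c_i\|^2).$$

Fitting the weights is a linear problem, and moving one center changes only one term. It is therefore natural to train the network by solving for $w$ and then optimizing the centers one at a time.

Buzzi, Grippo, and Sciandrone (2001), henceforth BGS, analyze this strategy in their algorithm 3. Any method may propose the new position of a center. The proposal is accepted only if it reduces the error by a fixed multiple of the squared displacement, and otherwise a line search step is taken. Thus even a global minimizer of the subproblem may be rejected.

The reason for this precaution goes back to Powell (1973). He gave functions of three variables, including stable and infinitely differentiable variants, on which exact coordinate minimization cycles away from all stationary points. Convergence theorems exclude this behavior by convexity or uniqueness assumptions (Grippo & Sciandrone, 1999, 2000; Tseng, 2001), by regularized steps (Xu & Yin, 2014; Birgin & Martínez, 2021), or by bounds on the step (Lyu & Li, 2020). Bolte and Pauwels (2020) showed that the iterates may fail to converge even for smooth convex functions. In these counterexamples the objective is designed freely. For neural networks, designed data sets are known to produce poor local minimizers (Swirszcz, Czarnecki, & Pascanu, 2016), but those are stationary points.

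None of this decides whether RBF training needs the precaution. For the usual basis functions the error is real analytic and coercive, and only the data can be chosen. The centers interact through a Gram kernel that the targets cannot alter. Moreover, the weights are reoptimized in every sweep, so they must be optimal at the start of every sweep of a cycle.

We show that cycling nevertheless occurs. To our knowledge, this is the first example of Powell's phenomenon for the least-squares error of a network with standard units. The example is sharp in the number of centers, in the set of partial gradients that fail to vanish, and in the power-law rate at which the test may be relaxed.

Section 2 fixes the notation and the algorithms. Section 3 states the results, section 4 describes the construction, and section 5 discusses its limits. The proofs are in appendixes A through C.

## 2 Problem Formulation and Basic Notation

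A training set is a finite list of pairs $(x^p,t^p)\in\mathbb R^n\times\mathbb R$, with repetitions allowed. For $\epsilon>0$, the error is

$$E(w,c)=\sum_p\big(y(x^p;w,c)-t^p\big)^2+\epsilon(\|w\|^2+\|c\|^2).$$

We call $\phi$ *standard* if

$$\phi(s)=e^{-s/\sigma}\quad\text{or}\quad\phi(s)=(s+\sigma)^\beta,\qquad \sigma>0,\ \beta<1,\ \beta\ne0 .$$

The experiments of BGS use $\beta=1/2$. Throughout, $\phi$ is standard. On $[0,\infty)$ it satisfies $\phi>0$, $\phi'\phi''<0$, and $(1/\phi')''\ne0$, and $\phi'$ vanishes at infinity. We write $[\,\cdot\,]$ for the indicator of a statement and $\mathbf 1$ for the vector of ones.

Both algorithms below begin iteration $k\ge0$ by setting $w^{k+1}=\arg\min_wE(w,c^k)$. They then treat $i=1,\dots,M$ in order, using

$$E_i^k(z)=E(w^{k+1},c_1^{k+1},\dots,c_{i-1}^{k+1},z,c_{i+1}^k,\dots,c_M^k).$$

**Algorithm GS (exact Gauss–Seidel).** Let $c_i^{k+1}$ be a global minimizer of $E_i^k$.

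**Algorithm S (safeguarded).** Numbers $\tau^k\ge0$ and thresholds $0<\xi_i^k\to0$ are given. If $\|\nabla_{c_i}E(w^{k+1},c^k)\|\le\xi_i^k$, skip center $i$. Otherwise:

a. Obtain $\hat c$ by a line search from $c_i^k$ along $-\nabla E_i^k(c_i^k)$.

b. Choose any candidate $\tilde c$ with $E_i^k(\tilde c)\le E_i^k(\hat c)$. Set $c_i^{k+1}=\tilde c$ if
$$E_i^k(\tilde c)\le E_i^k(c_i^k)-\tau^k\|\tilde c-c_i^k\|^2,\tag{2.1}$$
and set $c_i^{k+1}=\hat c$ otherwise.

The line search obeys condition 2 of BGS, which requires the following. It never increases the error. If its decreases tend to zero, then so do its displacements, and so does the partial gradient along every convergent subsequence of its starting points.

With constant positive coefficients in equation 2.1, algorithm S is algorithm 3 of BGS. Their proposition 3 states that all its limit points are stationary.

## 3 How Far the Safeguard Can Be Relaxed

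We first record what survives without a fixed safeguard. Assertion i follows the argument of Grippo and Sciandrone (2000), and assertion ii is a small variation of the proof in BGS.

**Proposition 1.** *For every training set:*

*i. Every limit point of algorithm GS satisfies $\nabla_wE=0$, $\nabla_{c_1}E=0$, and $\nabla_{c_M}E=0$. In particular, it is stationary if $M\le2$.*

*ii. If $\sum_k\tau^k=\infty$, algorithm S has a stationary limit point.*

Our main result is the following.

**Proposition 2.** *Let $\phi$ be standard, $\epsilon>0$, $M\ge3$, $n\ge M^2+5$, $q>1$, and $Q>0$. There are a training set and an open set $U\subset\mathbb R^{Mn}$, containing a point whose $M$ centers are training inputs, such that algorithm GS has the following properties for every $c^0\in U$.*

*i. Every subproblem encountered has a unique solution.*

*ii. The sequence $\{(w^k,c^k)\}$ has exactly $M-1$ limit points. At each of them, $\|\nabla_{c_i}E\|\ge Q$ for all $i=2,\dots,M-1$.*

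*iii. For all $k\ge0$ and all $i$, we have $1\le\|c_i^{k+1}-c_i^k\|\le2$ and*
$$E_i^k(c_i^k)-E_i^k(c_i^{k+1})\ge\frac{Q}{(k+1)^q},\qquad \|\nabla_{c_i}E(w^{k+1},c^k)\|\ge\frac{Q}{(k+1)^q}.$$

Thus all the partial gradients not covered by proposition 1i can stay away from zero together.

**Corollary.** *Let $\phi,\epsilon,M,n$ be as above, and suppose that $\tau^k$ and the $\xi_i^k$ are $O(k^{-q})$ for some $q>1$; this includes $\tau^k\equiv0$. Then there is a training set on which algorithm S, with global minimizers as candidates, has no stationary limit point for an open set of initial centers.*

*Consequently, for $\tau^k=\tau(k+1)^{-q}$ with $\tau>0$, a stationary limit point is guaranteed for all training sets, starting points, thresholds, and candidates if and only if $q\le1$.*

Indeed, choose $Q$ with $Q(k+1)^{-q}>\max\{4\tau^k,\xi_i^k\}$ for all $k$ and $i$. By assertion iii, no center is skipped and every candidate is accepted, so the two algorithms coincide. Proposition 1ii gives the converse.

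## 4 Construction of the Training Set

The centers will move among sites arranged in $M$ rows and $d=M-1$ columns, with center $i$ staying in row $i$. When a center is updated, it finds exactly one other center in each column, so all sites of its row are tied. A slow drift breaks the tie in favor of the column of the next center to be updated. That center then faces the same situation.

The idea of a tie broken by a vanishing perturbation is Powell's. Symmetry is also a familiar tool in counterexamples (see Mascarenhas, 2007). Our task is to realize this mechanism with data.

### 4.1 A Normal Form

For a finite list of inputs with positive masses, let $\langle\cdot,\cdot\rangle$ be the mass-weighted inner product of functions on the list. Put $\phi_z(x)=\phi(\|x-z\|^2)$ and $K(z,z')=\langle\phi_z,\phi_{z'}\rangle$. We study

$$\mathcal E(\omega,c)=\sum_{i,l}\omega_i\omega_lK(c_i,c_l)-2\sum_i\omega_ig(c_i)+\epsilon_1\|c\|^2+\epsilon_2\|\omega\|^2.\tag{4.1}$$

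The training error has this form after rescaling and subtracting a constant, with $g$ a linear combination of the $\phi_x$ whose coefficients are the rescaled targets.

Fix an integer $N\ge2$ with $N/(N-1)\le q$, and define
$$\|f\|_*=\max_{|\alpha|\le N+2}\ \sup_z\frac{|\partial^\alpha f(z)|}{1+\|z\|^2}.$$
The *jet* of $f$ at a point consists of its derivatives of orders $0,\dots,N+1$. We need a variant of universal approximation (compare Park & Sandberg, 1991).

**Proposition 3.** *Let $f$ be smooth and constant outside a compact set, let $\delta>0$, and fix finitely many points. There is a finite set $X_0$ such that $V=\operatorname{span}\{\phi_x:x\in X_0\}$ realizes all choices of jets at these points, and contains a function $g$ with the same jets as $f$ and $\|g-f\|_*<\delta$.*

### 4.2 Sites and Balanced Inputs

Write $\mathbb R^n=\mathbb R^{M^2}\times\mathbb R^{n-M^2}$. Denote the coordinate vectors of the first factor by $e_{im}$, with $1\le i\le M$ and $0\le m\le d$. Let $\bar\nu=\min\{3,d\}$, and choose orthonormal vectors $o_*,o_0,\dots,o_{\bar\nu}$ in the second factor.

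The group $\mathcal G=S_M\times S_d$ permutes the rows $i$ and the columns $m\ge1$, and fixes the second factor. A list is *symmetric* if it is $\mathcal G$-invariant, masses included. The *orbit* of $x$ is the list $(\gamma x)_{\gamma\in\mathcal G}$ with unit masses. Let $R\in\mathcal G$ shift the columns $1,\dots,d$ cyclically by one.

For $\theta\in\mathbb R$ and $b=b_*o_*+\sum_\nu b_\nu o_\nu$, the *sites* are
$$a_{im}=e_{im}+\theta e_{i0}+b,\qquad 1\le m\le d.$$
Column indices of sites are reduced modulo $d$ to this range. For a symmetric list, define the following functions of $(\theta,b)$:
$$\kappa=K(a_{11},a_{21})-K(a_{11},a_{22}),$$
$$\rho=K(a_{11},a_{11})+K(a_{11},a_{21})+(M-2)K(a_{11},a_{22}).$$

A *seating* for center $i$ puts every center $l\ne i$ at a site of row $l$, with one center in each column. For a site $a$ of row $i$, let
$$F=\nabla_1K(a,a)+\sum_{l\ne i}\nabla_1K(a,c_l).$$
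A center in the cycle must be stationary both when it arrives and when it leaves, and the two seatings differ. We therefore need $F$ to be independent of the seating. The obstruction is the vector $B(\theta,b)$ with components
$$B_\nu=(e_{2\nu}-e_{3\nu})\cdot\nabla_z\big\langle\phi_z,\ \phi_{a_{22}}-\phi_{a_{32}}-\phi_{a_{21}}+\phi_{a_{31}}\big\rangle\Big|_{z=a_{11}},\qquad 0\le\nu\le\bar\nu .$$

**Proposition 4.**

*i. For a symmetric list with $B(\theta,b)=0$, the vector $F$ is independent of the seating.*

*ii. Every symmetric list can be extended by finitely many orbits of points of $\mathbb R^{M^2}\times\{0\}$ so that $B(0,0)=0$.*

*iii. There is a symmetric list $Y$ with unit masses, orthogonal to $o_*$, such that $B_Y(0,0)=0$ and $\partial B_Y/\partial(b_0,\dots,b_{\bar\nu})$ is nonsingular at $(0,0)$.*

### 4.3 A Curve of Exact Cycles

Let $1/\mu$ be a large integer. The *model* has $\epsilon_1=\epsilon_2=0$ and the following symmetric list.

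| Inputs | Mass of each |
|---|---|
| Row points $\sum_{m\ge1}e_{im}+e_{l0}-\frac1M\sum_je_{j0}$, for $1\le i,l\le M$ | $1$ |
| The point $o_*$ | $1$ |
| Column points $\sum_i(e_{im}-\mu e_{i0})$, for $1\le m\le d$ | $\mu$ |
| The points of $Y$ | $\mu^3$ |

The distance from a site to a row point or to $o_*$ does not depend on the column of the site. Its distance to a column point does not depend on the row. Hence $B=\mu^3B_Y$ and
$$\kappa=\mu\big(\phi(s-2)-\phi(s)\big)^2+\mu^3\kappa_Y,\qquad s=M+M\mu^2+1+2\mu\theta+\theta^2+\|b\|^2.\tag{4.2}$$
In particular, $\kappa(0,0)>0$ for small $\mu$. Put
$$\bar\omega=\kappa(0,0)/\kappa,\qquad J=\bar\omega^2(\rho+\epsilon_2)-\epsilon_1\|a_{11}\|^2.$$
At $(0,0)$ the model satisfies
$$\partial_{b_*}B=0,\qquad \partial_{b_*}\kappa=0,\qquad\partial_{b_*}J=\partial_{b_*}\rho=-4M\phi(2)\phi'(2)\ne0.\tag{4.3}$$
By proposition 4iii and the implicit function theorem, the equations $B=0$ and $J=J(0,0)$ define a smooth curve $b(\theta)$ with $b(0)=0$.

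The same holds for every small *perturbation* of the model. By this we mean a triple $\mathbf p=(K,\epsilon_1,\epsilon_2)$ such that:

- $K$ comes from a symmetric list with $B(0,0)=0$;
- $K$ is $C^{N+4}$-close to the model kernel on $\|z\|,\|z'\|\le2$;
- $\epsilon_1,\epsilon_2\ge0$ are small.

From now on, $a_{im},\rho,\kappa,\bar\omega$, and $F$ are evaluated along the curve, and primes on them denote derivatives in $\theta$. Any two sites $a,\tilde a$ are exchanged by an element of $\mathcal G$, so
$$a'\cdot\nabla_1K(a,\tilde a)=\tfrac12K(a,\tilde a)',\qquad F\cdot a'=\tfrac12\rho'.\tag{4.4}$$

For $z$ near $e_{im}$, put $\vartheta(z)=z\cdot e_{i0}$ and define
$$\hat g(z)=\bar\omega(\rho+\epsilon_2)-\kappa(0)[1<i<M]+\Big(\bar\omega F+\frac{\epsilon_1a}{\bar\omega}\Big)\cdot(z-a)-\frac\Lambda2\|z-a\|^2.$$
Here $a=a_{im}$ and all coefficients are evaluated at $\theta=\vartheta(z)$, and $\Lambda$ is a large constant. By equation 4.4, the identity $J'=0$ reads
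$$\big(\bar\omega(\rho+\epsilon_2)\big)'=(\bar\omega F+\epsilon_1a/\bar\omega)\cdot a'.$$
It follows that $\nabla\hat g(a)=\bar\omega F+\epsilon_1a/\bar\omega$ along the curve.

Let $\Gamma(\theta)=(a_{11},a_{22},\dots,a_{MM})$. In this configuration only centers $1$ and $M$ share a column. For $g=\hat g$ and $\omega=\bar\omega\mathbf 1$ we obtain two facts.

- **The weights are stationary at $\Gamma(\theta)$.** The $i$th row sum of the Gram matrix is $\rho-\kappa[1<i<M]$, and $\bar\omega\kappa=\kappa(0)$.
- **For every seating, all sites of row $i$ are stationary for center $i$ and give the same value of $\mathcal E$.** The gradient is $2\bar\omega(\bar\omega F-\nabla\hat g)+2\epsilon_1a=0$, and each site shares its column with exactly one other center.

### 4.4 Breaking the Ties

For $c$ near $\Gamma(0)$, the *local sweep* first computes the optimal weights $\Omega(c)$. It then moves each center $i$ in turn to its local minimizer near $a_{i,i+1}(0)$. We use three functions of $c$:

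- $T$ is the result of the sweep, with $R^{-1}$ applied to each center.
- $D_{im}$, for $m\not\equiv i+1$, is the local minimum value near $a_{im}(0)$ minus that near $a_{i,i+1}(0)$, at the moment when center $i$ is updated.
- $G_i=\nabla_{c_i}\mathcal E(\Omega(c),c)$.

First take $g=\hat g-\lambda\vartheta$, and regard these as functions of $(c,\lambda)$. Assertion i below makes them well defined and smooth. By section 4.3, at $(\Gamma(\theta),0)$ we have
$$T=\Gamma(\theta),\qquad D_{im}=0,\qquad G_1=G_M=0.\tag{4.5}$$
Let $A=\partial_cT$ and $f=\partial_\lambda T$ at $(\Gamma(0),0)$.

**Proposition 5.** *If $\mu$ is small and then $\Lambda$ is large, the model has the following properties at $\theta=\lambda=0$.*

*i. The Gram matrix at $\Gamma(0)$ is positive definite. For $\omega=\mathbf 1$ and every seating, $\nabla^2_{c_i}\mathcal E$ is positive definite at the sites of row $i$, and the sites of other rows give strictly larger values.*

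*ii. The matrix $A$ has the simple eigenvalue $1$, with eigenvector $\Gamma'(0)$, and has spectral radius less than $1$ on the complementary invariant subspace $\mathcal Y$. The solution $(y_*,s_*)\in\mathcal Y\times\mathbb R$ of*
$$Ay_*+f=y_*-s_*\Gamma'(0)\tag{4.6}$$
*has $s_*>0$.*

*iii. In the direction $(y_*,1)$, every $D_{im}$ has a positive derivative, and $G_1$ and $G_M$ have nonzero derivatives. Moreover, $G_i\ne0$ for $1<i<M$.*

Fix such $\mu$ and $\Lambda$. We now replace the constant force $\lambda$ by the force $\vartheta^N$, which dies out as the cycle is approached. Let $\chi$ be a sum of identical radial cutoffs with values in $[0,1]$, equal to $1$ within distance $r_0$ of the points $a_{im}(0)$ and to $0$ beyond distance $2r_0$. Put
$$g_{\mathbf p}=\chi\Big(\hat g-\frac{\vartheta^{N+1}}{N+1}\Big)-C(1-\chi).$$
A smooth function $g$ is *admissible* for $\mathbf p$ if it is $R$-invariant, has the same jets as $g_{\mathbf p}$ at the points $a_{im}(0)$, and satisfies $\|g-g_{\mathbf p}\|_*\le\epsilon_1/4$.

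**Proposition 6.** *There are $r_0,C,Q_0>0$ and an open ball $U$ with the following property. For every sufficiently small perturbation $\mathbf p$ with $\epsilon_1>0$, and every admissible $g$, algorithm GS applied to $\mathcal E$ from $c^0\in U$ satisfies assertions i through iii of proposition 2, with $Q_0$ in place of $Q$.*

Since $U$ and $Q_0$ do not depend on $\mathbf p$ or $g$, we can afterward add the inputs needed to represent $g$ and rescale the error. This is done at the end of appendix C.

## 5 Conclusion

For standard RBF networks with $M\ge3$ and $n\ge M^2+5$, the sufficient-decrease test of BGS cannot be removed from their theorem. Its coefficient may decay like $1/k$ if one stationary limit point is enough, but no faster power is safe. Because $U$ contains a choice of training inputs, drawing the initial centers at random from the inputs leads to the cycle with positive probability.

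The training sets are specially constructed and contain repeated inputs. We give no bound on their size and do not claim that cycling survives perturbation of the data. The version implemented by BGS always takes the line search point and is unaffected. We do not know the smallest dimension in which cycling occurs.

## Appendix A

**Proof of Proposition 1.** Both algorithms are monotone and the level sets are compact, so the error tends to a limit $E^*$. Strong convexity in $w$ gives
$$\epsilon\|w^{k+1}-w^k\|^2\le E(w^k,c^k)-E(w^{k+1},c^k)\to0.$$
Hence $\nabla_wE=0$ at every limit point.

For algorithm GS, $\nabla_{c_M}E(w^k,c^k)=0$ for $k\ge1$. Also $E^*\le E(w^{k+1},z,c_2^k,\dots,c_M^k)$ for every $z$. Passing to a limit point shows that its first center is a block minimizer. This proves assertion i.

For algorithm S, the line search decreases tend to zero, and so do the line search displacements. Let $h_k$ be the sum of the squared displacements of the candidates accepted in iteration $k$. Equation 2.1 gives $\sum\tau^kh_k<\infty$, so $\liminf h_k=0$. Choose a convergent subsequence of iterates along which $h_k\to0$. The intermediate points of these iterations have the same limit. If $\nabla_{c_i}E\ne0$ at this limit, center $i$ is eventually never skipped along the subsequence. The line search condition then gives $\nabla_{c_i}E=0$, a contradiction. ∎

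**Proof of Proposition 3.** Away from the origin, the distributional Fourier transform of $\phi(\|\cdot\|^2)$ is smooth and nowhere zero. For the Gaussian this is elementary. For $(s+\sigma)^\beta$, the transform at frequency $\zeta$ is a nonzero multiple of $\|\zeta\|^{-\beta-n/2}$ times the modified Bessel function of the second kind of order $\beta+n/2$ at $\sqrt\sigma\|\zeta\|$ (Wendland, 2005, theorem 8.15).

Constants are $\|\cdot\|_*$-limits of compactly supported smooth functions. These in turn are limits of functions $f_1$ with $\hat f_1\in C_c^\infty(\mathbb R^n\setminus\{0\})$, as one sees by cutting off the Fourier transform. Dividing transforms gives $f_1=\int h(x)\phi_x\,dx$ with $h$ a Schwartz function. The map $x\mapsto\phi_x$ is continuous in $\|\cdot\|_*$, and $\|\phi_x\|_*=O(1+\|x\|^2)$. Thus finite Riemann sums approximate $f_1$, and $f$ lies in the closed span of the $\phi_x$.

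The map to the finite-dimensional space of jets is continuous, and is surjective on $C_c^\infty$. It is therefore surjective on the span of finitely many $\phi_x$. Fix a right inverse on this span, and use it to correct the jets of a sufficiently good approximation of $f$. ∎

**Proof of Proposition 4.** *Assertion i.* By symmetry, take $a=a_{11}$. The permutations of rows $2,\dots,M$ act transitively on seatings. Hence the components of $F$ in row $1$ and in the second factor do not depend on the seating.

It remains to treat the component along $e_{2\nu}$, for $0\le\nu\le d$. By symmetry, a center in any row $l\ge3$ contributes to it as if it were in row $3$. If center $2$ is in column $m$, this component is therefore a constant plus
$$e_{2\nu}\cdot\big(\nabla_1K(a_{11},a_{2m})-\nabla_1K(a_{11},a_{3m})\big).$$
We compare $m\ge2$ with $m=1$. Permuting columns $2,\dots,d$ reduces to $m=2$ and $\nu\le\bar\nu$. Exchanging rows $2$ and $3$ shows that the difference is $B_\nu/2=0$.

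*Assertion ii.* For $m\ge1$, put $s_{im}=\|x-e_{im}\|^2$ and $u_{im}=\phi(s_{im})$. Put also $s_{i0}=-2x\cdot e_{i0}$. The orbit of $x$ contributes to $B(0,0)$ the vector $\mathbf b(x)$ with components
$$\mathbf b_\nu(x)=\sum_{\gamma\in\mathcal G}\Big(\phi'(s_{11})(u_{22}-u_{32}-u_{21}+u_{31})(s_{2\nu}-s_{3\nu})\Big)(\gamma x).$$
The $u_{im}$ and $s_{i0}$ are local coordinates near $0\in\mathbb R^{M^2}$. For small $\alpha_1,\alpha_2,\alpha_3$, consider the point with
$$u_{im}=\phi(1)+\alpha_1[i=1]+\alpha_2[m=1],\qquad s_{i0}=\alpha_3[i=1].$$
All the four-term differences of $u$ vanish there, so $\mathbf b=0$. We claim that the ranges of the differentials of $\mathbf b$ at these points span $\mathbb R^{\bar\nu+1}$.

Suppose that $\ell$ annihilates all these ranges, and set $\ell_3=0$ if $d=2$. Let
$$S(z)=\phi^{-1}(\phi(1)+z),\qquad\Delta_0=S(\alpha_1)-S(0),\qquad\Delta_1=S(\alpha_1+\alpha_2)-S(\alpha_2).$$
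In $\partial(\ell\cdot\mathbf b)/\partial u_{11}$, only the derivative of the four-term factor contributes. The variable $u_{11}$ occupies each of its four positions for equally many $\gamma$. The first two positions give equal contributions, and so do the last two. We obtain
$$\frac{\ell_0\alpha_3+(\ell_1+\ell_3)\Delta_0+\ell_2\Delta_1}{S'(0)}=\frac{\ell_0\alpha_3+\ell_1\Delta_1+(\ell_2+\ell_3)\Delta_0}{S'(\alpha_2)}.\tag{A.1}$$

Since $\phi''\ne0$, the ratio $X=S'(\alpha_2)/S'(0)$ ranges over an interval. Taking $\alpha_1=0$ gives $\ell_0=0$. Differentiating in $\alpha_1$ at $0$ gives $\ell_2(X^2-1)+\ell_3(X-1)=0$, so $\ell_2=\ell_3=0$. Differentiating twice gives
$$\ell_1\big((S''/S')(0)-(S''/S')(\alpha_2)\big)=0.$$
But $S''/S'=(1/\phi')'\circ S$ is not constant, so $\ell_1=0$. This proves the claim.

Consequently, for some $j$, the map $(x_1,\dots,x_j)\mapsto\sum\mathbf b(x_i)$ is a submersion at one of its zeros. Its image contains a ball around $0$. Every vector is a positive integer multiple of a vector in this ball, so any value of $B(0,0)$ can be canceled.

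*Assertion iii.* For $x=(\bar x,\zeta)$, the vector $\mathbf b(x)$ depends on $\zeta$ only through $h=\|\zeta\|^2$. It tends to $0$ as $h\to\infty$, by the mean value theorem and $\phi'\to0$. If $\ell\cdot\partial_h\mathbf b$ vanishes for all $\bar x$ and $h>0$, then $\ell\cdot\mathbf b\equiv0$, and so $\ell=0$ by the claim above.

We can thus choose points $x_\nu=(\bar x_\nu,\sqrt{h_\nu}\,o_\nu)$, with $h_\nu>0$, at which the vectors $\partial_h\mathbf b$ form a basis. Take their orbits and extend the list by assertion ii. An orbit contributes $\mathbf b(x-b)$ to $B(0,b)$, so $\partial_{b_\nu}B_Y(0,0)=-2\sqrt{h_\nu}\,\partial_h\mathbf b(x_\nu)$. ∎

## Appendix B

**Proof of Proposition 5.** Everything is evaluated at $\theta=0$, and $O(\cdot)$ refers to $\mu\to0$.

*Sizes of the coefficients.* The row points contribute nothing to $\partial_\theta\rho$, because their $e_{i0}$-coordinates sum to zero over $l$. Thus $\partial_\theta\rho=O(\mu^2)$, while $\partial_{b_\nu}\rho$ and $\partial_{b_\nu}\kappa$ are $O(\mu^3)$. The equation $B_Y=0$ gives $b_\nu'=O(1)$. Equations 4.2 and 4.3 and $J'=0$ then give $b_*'=O(\mu)$. Since $\phi'\phi''<0$, equation 4.2 also gives
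$$\kappa\asymp\mu,\qquad-\kappa'\asymp\mu^2,\qquad\bar\omega'=-\kappa'/\kappa\asymp\mu.\tag{B.1}$$

Let $v_i=a_{im}'=e_{i0}+b'$. The derivative of $\phi_{a_{im}}$ along the curve is
$$p_{im}(x)=-2\phi'(\|x-e_{im}\|^2)\,v_i\cdot x.$$
The factor $v_i\cdot x$ equals $[i=l]-1/M$ on a row point with second index $l$. It equals $b_*'$ on $o_*$ and $-\mu$ on column points, and it is $O(1)$ on $Y$. For $i\ne j$ we have $\sum_l([i=l]-\frac1M)([j=l]-\frac1M)=-\frac1M$. Since $\phi'$ has constant sign,
$$\langle p_{im},p_{jm'}\rangle=-\alpha+O(\mu^2)\quad(i\ne j),\qquad\langle p_{im},\phi_{a_{jm'}}\rangle=\eta+O(\mu^2)\quad(\text{all }i,j).\tag{B.2}$$
Here $\alpha>0$ is independent of $\mu$, we have $\eta=O(\mu)$, and neither number depends on the indices. Equation 4.4 gives
$$v_i\cdot G_i=-\kappa'\,[1<i<M],\tag{B.3}$$
which proves the last part of assertion iii.

*Assertion i.* In the limit $\mu=0$, the kernel takes a value $K_1$ on pairs of sites in the same row and a value $K_0$ on pairs in different rows, with $K_1>K_0>0$. The Gram matrix is thus
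$$(K_1-K_0)I+K_0\mathbf 1\mathbf 1^T+O(\mu),\tag{B.4}$$
which is positive definite. The values of $\hat g$ at the sites differ by $O(\mu)$. Moving center $i$ to a site of another row therefore raises $\mathcal E$ by $2(K_1-K_0)+O(\mu)>0$.

At a site of row $i$, the block Hessian is $H=H_0+2\Lambda\Pi^T\Pi$, where $H_0$ is independent of $\Lambda$ and $\Pi=I-v_ie_{i0}^T$ has kernel $\mathbb Rv_i$. Differentiate $\nabla_{c_i}\mathcal E=0$ along the curve, for any seating, and use equations B.1 and B.2. This yields
$$v_i^TH_0v_i=2\alpha d+O(\mu)>0.$$
Hence $H$ is positive definite for large $\Lambda$, and $H^{-1}\to v_iv_i^T/(v_i^TH_0v_i)$ as $\Lambda\to\infty$.

*Assertion ii.* The mixed derivatives between blocks do not depend on $\Lambda$. Thus $A$, $f$, and the derivatives of the $D_{im}$ have limits as $\Lambda\to\infty$. In the limit, the range of $A$ and the vector $f$ lie in the space of displacements $\delta c_i=z_iv_i$. It suffices to work in this space, where $\Gamma'(0)$ is $z=\mathbf 1$.

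By equations B.2 and B.3, the linearized normal equations are
$$\sum_lK(c_i,c_l)\,\delta\omega_l=-\eta\sum_lz_l+O(\mu^2)\|z\|.$$
With equation B.4, they give
$$\delta\omega=O(\mu)\|z\|,\qquad\delta\omega_l-\delta\omega_j=O(\mu^2)\|z\|.\tag{B.5}$$

Denote the updated displacements by $z_{M+1},\dots,z_{2M}$. As $\mu\to0$, the linearized center steps tend to
$$z_j=\frac{z_{j-1}+\dots+z_{j-d}}{d}-\frac{\lambda}{\alpha d}.\tag{B.6}$$
The polynomial $X^d-(X^{d-1}+\dots+1)/d$ has the simple root $1$. By the triangle inequality, its other roots lie in the open unit disk. The eigenvalues of the limiting sweep are $0$ and the $M$th powers of these roots.

For $\lambda=1$, equation B.6 has the solution
$$z_j=-\varsigma j,\qquad\varsigma=\frac2{\alpha dM}.\tag{B.7}$$
Modulo $\mathbf 1$, this solves equation 4.6 with $s_*=M\varsigma>0$. For all $\mu$ and $\Lambda$ considered, equation 4.5 gives $A\Gamma'(0)=\Gamma'(0)$. Assertion ii follows by continuity. Adding a multiple of $\Gamma'(0)$ to $y_*$ does not affect the derivatives in assertion iii, again by equation 4.5.

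*Assertion iii.* When center $i$ is updated, let $l$ and $j$ be the other centers in columns $m$ and $i+1$. Write $z_l,z_j$ for their current displacements. By the envelope theorem and equation 4.4, the derivative of $D_{im}$ tends, as $\Lambda\to\infty$, to
$$2\kappa(\delta\omega_l-\delta\omega_j)+\kappa'(z_l-z_j).$$
Center $j$ is the least recently updated of the other centers. Equation B.7 therefore gives $z_j-z_l\ge\varsigma+o(1)$. By equations B.1 and B.5, the second term is positive of order $\mu^2$, while the first is $O(\mu^3)$.

The derivative of $\frac12v_1\cdot G_1$ does not involve the term $\Lambda\Pi^T\Pi$. Along $(y_*,1)$ it tends to
$$\alpha dz_1-\alpha\sum_{l=2}^Mz_l+1=2.$$

Finally, $R$-invariance gives the identity $\nabla_{c_M}\mathcal E(\Omega,T)=0$. Subtract its derivative along $(y_*,1)$ from the derivative of $G_M$ along $(y_*-s_*\Gamma'(0),1)$. By equation 4.6, only the weight displacements differ, and they differ by $-s_*\bar\omega'\mathbf 1$. The derivative of $\nabla_{c_M}\mathcal E$ in the weight direction $\mathbf 1$ is $2F$. Thus the required derivative of $G_M$ is $-2s_*\bar\omega'F$. It is nonzero by equation B.1 and $F\cdot o_*=\frac12\partial_{b_*}\rho\ne0$. ∎

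## Appendix C

**Proof of Proposition 6.** As $\mathbf p$ tends to the model, $\Gamma$, $\hat g$, and all admissible $g$ converge locally in $C^{N+2}$ to their model counterparts. The conclusions of proposition 5 therefore persist, and the estimates below are uniform in small $\mathbf p$ and admissible $g$.

*Step 1: the global minimizers lie near the sites.* Use proposition 5i to choose $r_0\le1/10$ as follows. In the model, with $g=\hat g-\vartheta^{N+1}/(N+1)$, $\omega=\mathbf 1$, and any seating, the function of $c_i$ is strongly convex on each closed $2r_0$-ball of row $i$. On the balls of the other rows it exceeds its common value $\mathcal E^*$ at the sites of row $i$. For large $C$, the cutoff in $g_{\mathbf p}$ only increases this function.

Outside all the balls, admissibility and $\omega_i\in[\frac12,2]$ give
$$-2\omega_ig(c_i)+\epsilon_1\|c_i\|^2\ge C-\epsilon_1.$$
The kernel term in equation 4.1 is nonnegative, and the remaining terms are bounded below independently of $C$. Choose $C$ so that $\mathcal E>\mathcal E^*+1$ there.

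By compactness, the following now holds for small $\mathbf p$, weights near $\mathbf 1$, and the other centers near a seating. Every global minimizer in $c_i$ lies in an $r_0$-ball of row $i$, and each such ball contains exactly one local minimizer. So if $c$ is near $\Gamma(0)$ and all $D_{im}>0$, an iteration of algorithm GS is the local sweep, and its subproblems have unique solutions.

*Step 2: expansion of the sweep.* Write $c=\Gamma(\theta)+\theta^Ny$, with $\theta>0$ small and $y$ in a bounded subset of $\mathcal Y$. Compare the local sweep for $g$ with that for $\hat g-\lambda\vartheta$, where $\lambda=\theta^N$.

All centers and local minimizers in the latter sweep lie within $O(\theta^N)$ of sites $a_{im}(\theta)$. At these points the two functions differ by $O(\theta^{N+1})$, and so do their gradients. This follows from the jet conditions and from
$$\vartheta^N-\theta^N=O(\theta^{2N-1})=O(\theta^{N+1}).$$
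The local subproblems are uniformly strongly convex. Their solutions and values therefore differ by $O(\theta^{N+1})$, successively through the sweep.

Expanding about $(\Gamma(\theta),0)$ and using equation 4.5, we obtain for the actual function $g$
$$T(c)=\Gamma(\theta)+\theta^N(Ay+f)+O(\theta^{N+1}),\tag{C.1}$$
$$h(c)=\theta^N\,dh(y,1)+O(\theta^{N+1}),\qquad h\in\{D_{im},G_1,G_M\}.\tag{C.2}$$
Here $dh$ is the differential at $(\Gamma(0),0)$ considered in proposition 5.

*Step 3: an invariant region.* The map $(\theta,u)\mapsto\Gamma(\theta)+u$ is a local diffeomorphism on $\mathbb R\times\mathcal Y$. By equations 4.6 and C.1, the coordinates $(\theta^+,y^+)$ of $T(c)$ satisfy
$$\theta^+=\theta-s_*\theta^N+O(\theta^{N+1}),\qquad y^+-y_*=A(y-y_*)+O(\theta).\tag{C.3}$$
Choose a norm $|\cdot|$ in which $A$ is a strict contraction on $\mathcal Y$, uniformly for small $\mathbf p$. Choose $\delta$ so small that the conclusions of proposition 5iii hold, with a uniform margin, for all directions $(y,1)$ with $|y-y_*|\le\delta$.

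For small $r$, equation C.3 shows that $T$ maps the region
$$0<\theta\le r,\qquad|y-y_*|\le\delta$$
into itself. In this region, equation C.2 bounds all $D_{im}$, $\|G_1\|$, and $\|G_M\|$ below by a positive multiple of $\theta^N$. The other $G_i$ are bounded away from zero.

Let $U$ be a small ball around the model point with coordinates $(r/2,y_*)$. For all small $\mathbf p$, it lies in the part of the region where $\theta\ge r/4$. For $c^0\in U$, step 1 and $R$-invariance show that algorithm GS produces $c^k=R^kT^k(c^0)$, with unique solutions throughout.

By equation C.3, $\theta_k\downarrow0$ and the differences $\theta_{k+1}^{1-N}-\theta_k^{1-N}$ are bounded. Hence $\theta_k^N$ is at least a positive multiple of $(k+1)^{-N/(N-1)}\ge(k+1)^{-q}$.

The limit points are the $d$ points $(\mathbf 1,R^j\Gamma(0))$. Each move has length within $2r_0$ of $\sqrt2$. The update of center $i$ lowers the error by at least $D_{ii}$, because the center starts in the ball of column $i$. This proves all three assertions. ∎

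**Proof of Proposition 2.** Let $K$ be the model kernel, and take $U$ and $Q_0$ from proposition 6. Choose $\epsilon_1>0$ so small that this proposition applies to all perturbations near $\mathbf p_\infty=(K,\epsilon_1,0)$, and that $Z=\epsilon/\epsilon_1$ satisfies $ZQ_0\ge Q$.

Apply proposition 3 to $g_{\mathbf p_\infty}$ and the points $a_{im}(0)$, with tolerance $\epsilon_1/8$. Enlarge $X_0$ so that it is $\mathcal G$-invariant and contains the $M$ centers of some point of $U$. By proposition 4ii, extend it to a symmetric list $X$ with unit masses and $B_X(0,0)=0$.

Let $L$ be a multiple of $\mu^{-3}$. As training inputs, take the list $X$, together with every model point repeated $L$ times its mass. Their Gram kernel is $LK+K_X$. Put
$$\mathbf p_L=(K+K_X/L,\ \epsilon_1,\ \epsilon/L).$$
As $L\to\infty$, we have $\mathbf p_L\to\mathbf p_\infty$ and $\|g_{\mathbf p_L}-g_{\mathbf p_\infty}\|_*\to0$. The fixed space $V$ realizes all jets. For large $L$, it therefore contains a function with the jets of $g_{\mathbf p_L}$ and within distance $\epsilon_1/4$ of it. Averaging over the powers of $R$ preserves both properties and gives an admissible function $g=\sum_{x\in X_0}\hat t_x\phi_x$.

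Give one copy of each $x\in X_0$ the target $\sqrt{ZL}\,\hat t_x$, and give all other inputs the target $0$. Expanding the square yields
$$E\big(\sqrt{Z/L}\;\omega,\ c\big)=Z\,\mathcal E(\omega,c)+\sum_p(t^p)^2,$$
where $\mathcal E$ is defined by $\mathbf p_L$ and $g$. Algorithm GS generates the same centers for both functions. Its decreases and center gradients are multiplied by $Z$, and proposition 6 completes the proof. ∎
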